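\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Wc{\mathcal{W}}
\def\Xc{\mathcal{X}}
\def\TV{\mathrm{TV}}
\def\eps{\varepsilon}

\title{Barrier Embeddings and Wasserstein Stability:\\ Sharp Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider uniformly integrable Skorokhod embeddings for linear Brownian motion that are given by a barrier and a non-decreasing clock, such as the left-monotone, Root and Az\'ema--Yor embeddings. For a fixed clock, a fixed starting position and target laws on $[-N,N]$, we prove that $\E|\tau_1-\tau_2|\le 2N\,\Wc_1(\nu_1,\nu_2)$, and that no method of embedding has a smaller constant. Examples show that the Lipschitz bound is lost at a second date, and that there is no Wasserstein modulus of continuity for Rost's embedding, nor for any uniformly integrable method of embedding in dimension $d\ge2$.
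\end{abstract}

\section{Introduction}

Barriers entered the study of the Skorokhod embedding problem with Root \cite{Ro69}. Shortly afterwards, Loynes \cite{Lo70} showed in a few lines that the target law determines Root's stopping time. Many other solutions, among them those of Rost and of Az\'ema and Yor, are hitting times of a barrier once physical time is replaced by a suitable process, which we call a clock. See \cite{Ob04} for a survey, and \cite{BeCoHu17} for an explanation in terms of optimal transport.

Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BeHeTo17} added to this list the left-monotone martingale coupling of \cite{BeJu16}, and derived its uniqueness from Loynes' argument. We ask how far this argument can be pushed: if two target laws are close, how close are the two stopping times on the same Brownian path?

Compactness arguments going back to \cite{Ro69,Lo70} give convergence of barrier hitting times, without a rate. Qualitative stability of martingale transport on the line is proved in \cite{BaPa22,Wi23,BeJoMaPa23}, and it fails in higher dimension \cite{BrJu22}. Guo \cite{Gu17} studies the stability of the value of optimal embedding problems. The closest quantitative result is due to Juillet \cite{Ju16}. He proves that shadows are Lipschitz for the Wasserstein distance $\Wc_1$, and that the left-monotone coupling, as a measure on $\R^2$, is not. We do not know of an earlier Lipschitz estimate in $\Wc_1$ for the stopping times themselves, even for Root's.

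Our main result, Theorem \ref{thm:main}, concerns uniformly integrable barrier embeddings with a common \emph{non-decreasing} clock, a class considered by Br\"uckerhoff and Huesmann \cite{BrHu21}. If the same Brownian increments are started from $X_1$ and $X_2$, and the targets $\nu_1,\nu_2$ are carried by $[-N,N]$, then
\begin{equation}\label{eq:intro}
 \E|\tau_1-\tau_2|\;\le\;2N\big(\Wc_1(\nu_1,\nu_2)+\E|X_1-X_2|\big).
\end{equation}
No regularity is required of the laws or of the barriers. Loynes compares $\nu_1$ and $\nu_2$ on one set. We compare them on a Lipschitz function, built as a signed sum of expected hitting times. The same proof applies to symmetric L\'evy processes on the circle with continuous resolvent densities, stopped no later than their first visit to a fixed point.

Section \ref{sec:limits} shows that \eqref{eq:intro} is as far as one can go, in the following senses.
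\begin{itemize}
\item The constant $2N$ cannot be lowered by any method of embedding. If bounded support is replaced by a bound on the $p$-th moment, $p>2$, the optimal exponent is $(p-2)/(p-1)$.
\item The distance $\Wc_1$ cannot be weakened: on an infinite-dimensional family of targets, the left-monotone embedding also satisfies the reverse inequality, with another constant.
\item For left-monotone embeddings with two dates, at least a logarithm is lost.
\item For Rost's decreasing clock, and for every method in dimension $d\ge2$, there is no modulus of continuity in $\Wc_1$. For closed barriers a bound in total variation survives.
\end{itemize}

\section{Barrier-type embeddings}

We work with a filtration $(\Fc_t)$ satisfying the usual conditions. For a Brownian motion $B$, an \emph{embedding} of $\nu$ is a finite stopping time $\tau$ such that $B_\tau\sim\nu$ and $B_{\cdot\wedge\tau}$ is uniformly integrable. If $B$ is $d$-dimensional and $\nu$ has a second moment, then
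\begin{equation}\label{eq:wald}
 d\,\E[\tau-\rho]=\E\big[|B_\tau|^2-|B_\rho|^2\big]
 \quad\mbox{for every stopping time }\rho\le\tau .
\end{equation}
For a cost $H\ge0$, we write $\Wc_H(\nu_1,\nu_2)$ for the infimum of $\int H\,d\pi$ over the couplings $\pi$ of $\nu_1$ and $\nu_2$. The Wasserstein distances are $\Wc_1,\Wc_2$, the convex order is $\preceq$, and $\TV(\nu_1,\nu_2):=\sup_S|\nu_1(S)-\nu_2(S)|$.

A \emph{clock} is a real-valued, adapted, right-continuous process $A$. It is \emph{monotone} if its paths are non-decreasing.

\begin{Definition}\label{def:barrier}
Let $Z$ be an adapted c\`adl\`ag process in a Polish space $\Xc$. A set $R\subset\R\times\Xc$ is a barrier if $(s,y)\in R$ and $s'\ge s$ imply $(s',y)\in R$. A finite stopping time $\tau$ is a barrier time for $(A,Z)$ if there is a barrier $R$ such that, almost surely,
$$
 (A_\tau,Z_\tau)\in R
 \quad\mbox{and}\quad
 (A_t,Z_t)\notin R\ \mbox{ for all }t<\tau .
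$$
\end{Definition}

Finite hitting times of closed barriers are barrier times. Root's embedding has the clock $A_t=t$ and the Az\'ema--Yor embedding has $A_t=\max_{s\le t}B_s$. Both are monotone. Rost's reversed barriers correspond to $A_t=-t$.

We next recall the left-monotone embedding from \cite{BeJu16,BeHeTo17}. Let $\mu\preceq\nu$ be laws on $\R$ with $\mu$ atomless. The left-monotone martingale coupling of $\mu$ and $\nu$ sends $x$ to two points $T_d(x)\le x\le T_u(x)$, and for all $x<x'$ outside a $\mu$-null set,
\begin{equation}\label{eq:left}
 T_d(x'),\,T_u(x')\notin\big(T_d(x),T_u(x)\big).
\end{equation}
If $B_0\sim\mu$, the first time $\tau\ge0$ at which $B\notin(T_d(B_0),T_u(B_0))$ is an embedding of $\nu$, and the law of $(B_0,B_\tau)$ is this coupling. In \cite{BeHeTo17}, $\tau$ is represented by a barrier for $(B_t-B_0,B_t)$. We use other coordinates, in which the clock is constant in time and does not depend on $\mu$.

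\begin{Lemma}[cf.~\cite{BeHeTo17}]\label{lem:left}
Let $U$ be $\Fc_0$-measurable and uniform on $(0,1)$, and let $B_0=F_\mu^{-1}(U)$. Then the left-monotone embedding is a barrier time for the monotone clock $A\equiv-U$.
\end{Lemma}

\begin{proof}
Let $I(u)$ be the open interval $(T_d(x),T_u(x))$ at $x=F_\mu^{-1}(u)$. Let $\Xi$ be the set of $u$ for which $x$ is outside the null set in \eqref{eq:left}. The set
$$
 R:=\big\{(s,y):\ y\notin I(u)\mbox{ for all }u\in\Xi\mbox{ with }u\le-s\big\}
$$
is a barrier. For $t<\tau$ we have $B_t\in I(U)$, so $(-U,B_t)\notin R$. Since $F_\mu^{-1}$ is strictly increasing, \eqref{eq:left} gives $(-U,B_\tau)\in R$.
\end{proof}

As a benchmark, we record what Loynes' argument yields when it is applied to two different targets. A related $L^1$-contraction, for a problem with free target, appears in \cite{KiKi24}.

\begin{Proposition}[cf.~Loynes \cite{Lo70}]\label{prop:tv}
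Let $B$ be a Brownian motion in $\R^d$ and let $A$ be any clock. For $i=1,2$, let the hitting time $\tau_i$ of a closed barrier $R_i$ by $(A,B)$ be an embedding of a law $\nu_i$ on the closed unit ball. Then
$$
 d\,\E|\tau_1-\tau_2|\le2\,\TV(\nu_1,\nu_2).
$$
\end{Proposition}

\begin{proof}
Put $\rho:=\tau_1\wedge\tau_2$, $m_i(y):=\inf\{s:(s,y)\in R_i\}$ and $K:=\{m_1\le m_2\}$. If $B_\rho\in K$, then $(A_\rho,B_\rho)\in R_1$, so $\rho=\tau_1$. Likewise $\rho=\tau_2$ if $B_\rho\notin K$. Hence the law $\eta$ of $B_\rho$ satisfies $\eta\le\nu_1\vee\nu_2$, and the difference has mass $\TV(\nu_1,\nu_2)$. By \eqref{eq:wald},
\[
 d\,\E|\tau_1-\tau_2|=\int|y|^2\,d(\nu_1+\nu_2-2\eta)
 \le2\int|y|^2\,d(\nu_1\vee\nu_2-\eta)\le2\,\TV(\nu_1,\nu_2).\qedhere
\]
\end{proof}

This bound says nothing when a continuous target is replaced by a discrete approximation. Since $K$ may be very irregular, a different test function is needed.

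\section{Stability for monotone clocks}\label{sec:stab}

The argument uses little of Brownian motion, so we isolate what it needs. Let $(\P_u)_{u\in\Xc}$ be the laws of a time-homogeneous c\`adl\`ag strong Markov process $Z$ in $\Xc$. Write $\sigma_S:=\inf\{t\ge0:Z_t\in S\}$. We fix a closed set $\partial\subset\Xc$ such that
$$
 g(u):=\E_u[\sigma_\partial]
$$
is bounded. We also fix a bounded, continuous, \emph{symmetric} function $H:\Xc^2\to[0,\infty)$ which vanishes on the diagonal and satisfies
\begin{equation}\label{eq:H}
 \E_u\big[\sigma_S+H(Z_{\sigma_S},v)\big]\le H(u,v),\qquad u\in\Xc,\ v\in S,
\end{equation}
whenever $S$ is the union of $\partial$ and a finite set.

Given $y_1,\dots,y_n\in\Xc$, not necessarily distinct, we set
$$
 S_j:=\partial\cup\{y_1,\dots,y_j\},\qquad
 G_j(u):=\E_u[\sigma_{S_j}],\qquad
 D_j:=G_{j-1}-G_j\ge0 .
$$
Thus $g=G_0=D_1+\dots+D_k+G_k$ for every $k\le n$.

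The first lemma shows that the terms of this decomposition may be given arbitrary signs without losing regularity. Its proof moves two particles, one at a time, until they meet. This device is borrowed from the work of Coppersmith, Tetali and Winkler \cite{CoTeWi93} on colliding random walks.

\begin{Lemma}\label{lem:var}
For all $n\ge0$, all $y_1,\dots,y_n$ and all $u,v\in\Xc$,
$$
 \sum_{j=1}^n|D_j(u)-D_j(v)|+|G_n(u)-G_n(v)|\le H(u,v).
$$
\end{Lemma}

\begin{proof}
Assume first that $u,v\in S_n$, so that $G_n(u)=G_n(v)=0$. We use induction on $n$. There is nothing to prove if $n=0$ or $u=v$. If $u,v\in S_{n-1}$, then $D_n(u)=D_n(v)=0$ and the induction hypothesis applies.

In the remaining case we may assume, as $H$ is symmetric, that $u=y_n$ and $v\in S_{n-1}$. Let $\sigma:=\sigma_{S_{n-1}}$. For $j\le n-1$, the strong Markov property gives $G_j(u)=\E_u[\sigma+G_j(Z_\sigma)]$, and hence $D_j(u)=\E_u[D_j(Z_\sigma)]$. Moreover $D_n(u)=\E_u[\sigma]$ and $D_n(v)=0$. Since $Z_\sigma\in S_{n-1}$, the induction hypothesis and \eqref{eq:H} yield
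\begin{align*}
 \sum_{j=1}^n|D_j(u)-D_j(v)|
 &\le\E_u\Big[\sigma+\sum_{j=1}^{n-1}|D_j(Z_\sigma)-D_j(v)|\Big]\\
 &\le\E_u\big[\sigma+H(Z_\sigma,v)\big]\le H(u,v).
\end{align*}

For general $u,v$, append $y_{n+1}:=u$ and $y_{n+2}:=v$ to the sequence. Then $G_n=D_{n+1}+D_{n+2}$ at $u$ and at $v$, and the first case gives the claim.
\end{proof}

From now on, a \emph{copy} of $Z$ is an adapted c\`adl\`ag process which is strong Markov relative to $(\Fc_t)$, with the transition laws $(\P_u)$.

\begin{Lemma}\label{lem:sub}
Let $Z$ be such a copy, let $\rho\le\tau$ be finite stopping times, and let $\Lambda\in\Fc_\rho$. Suppose that, almost surely on $\Lambda$, $Z_t\neq y_j$ for all $t\in[\rho,\tau)$. Then
$$
 \E[D_j(Z_\rho);\Lambda]\le\E[D_j(Z_\tau);\Lambda].
$$
\end{Lemma}

\begin{proof}
Since $G_{j-1}$ vanishes on $S_{j-1}$, the strong Markov property gives
$$
 D_j(u)=\E_u\big[G_{j-1}(Z_{\sigma_{S_j}})\big]=G_{j-1}(y_j)\,\P_u\big[Z_{\sigma_{S_j}}=y_j\big].
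$$
For $\theta\in\{\rho,\tau\}$, let $V_\theta$ be the event that the first visit to $S_j$ during $[\theta,\infty)$ takes place at $y_j$. Then $\E[D_j(Z_\theta);\Lambda]=G_{j-1}(y_j)\,\P[V_\theta\cap\Lambda]$. On $V_\rho\cap\Lambda$ this visit cannot occur before $\tau$, so it is also the first visit during $[\tau,\infty)$. Hence $V_\rho\cap\Lambda\subset V_\tau$ almost surely.
\end{proof}

We can now prove the quantitative form of Loynes' lemma.

\begin{Proposition}\label{prop:key}
Let $Z^1,Z^2$ be copies of $Z$ and let $A$ be a monotone clock. Let $\tau_i$ be a barrier time for $(A,Z^i)$, let $\nu_i$ be the law of $Y_i:=Z^i_{\tau_i}$, and put $\rho:=\tau_1\wedge\tau_2$. Then
$$
 \sum_{i=1}^2\E\big[g(Z^i_\rho)-g(Y_i)\big]\le\Wc_H(\nu_1,\nu_2)+\E\big[H(Z^1_\rho,Z^2_\rho)\big].
$$
\end{Proposition}

\begin{proof}
Let $R_1,R_2$ be the barriers and put $\Delta:=H(Z^1_\rho,Z^2_\rho)$. Let $Y:=Y_1$ on $\{\tau_1\le\tau_2\}$, and $Y:=Y_2$ otherwise.

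\smallskip
\emph{Step 1: the test function.} Take labels $i_1,\dots,i_n\in\{1,2\}$ and points $(s_j,y_j)\in R_{i_j}$, ordered so that $s_1\le\dots\le s_n$. For $0\le k\le n$, define
$$
 \varphi:=\sum_{j=1}^n(-1)^{i_j}D_j,\qquad
 \varphi_k^\pm:=\sum_{j=1}^k(-1)^{i_j}D_j\pm G_k .
$$
By Lemma \ref{lem:var}, each of these functions $f$ satisfies
\begin{equation}\label{eq:lip}
 |f(u)-f(v)|\le H(u,v).
\end{equation}
Since $\sum_{j>k}D_j\le G_k$, we have
\begin{equation}\label{eq:sandwich}
 \varphi-2G_k\le\varphi_k^-\le\varphi\le\varphi_k^+\le\varphi+2G_k .
\end{equation}
Finally, the decomposition of $g$ gives
\begin{equation}\label{eq:split}
 g+\varphi_k^-=2\sum_{j\le k,\ i_j=2}D_j,\qquad
 g-\varphi_k^+=2\sum_{j\le k,\ i_j=1}D_j .
\end{equation}

\emph{Step 2: comparison.} The index $J:=\#\{j:s_j\le A_\rho\}$ is $\Fc_\rho$-measurable. Let $j\le J$ and $t\ge\rho$. As the clock is monotone, $A_t\ge s_j$, so $(A_t,y_j)\in R_{i_j}$. By Definition \ref{def:barrier}, almost surely,
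\begin{equation}\label{eq:avoid}
 Z^{i_j}_t\neq y_j\quad\mbox{for all }j\le J\mbox{ and }t\in[\rho,\tau_{i_j}).
\end{equation}
Consider $\Lambda:=\{\tau_1\le\tau_2,\,J=k\}\in\Fc_\rho$, on which $Z^1_\rho=Y_1$. By \eqref{eq:avoid}, Lemma \ref{lem:sub} applies to $Z^2$ and to each term of the first sum in \eqref{eq:split}. Together with \eqref{eq:lip} and \eqref{eq:sandwich}, this gives
\begin{align*}
 \E\big[g(Z^2_\rho)-g(Y_2);\Lambda\big]
 &\le\E\big[\varphi_k^-(Y_2)-\varphi_k^-(Z^2_\rho);\Lambda\big]\\
 &\le\E\big[\varphi(Y_2)-\varphi(Y_1)+2G_k(Y_1)+\Delta;\Lambda\big].
\end{align*}
On $\Lambda':=\{\tau_2<\tau_1,\,J=k\}$ we have $Z^2_\rho=Y_2$, and the second sum in \eqref{eq:split} gives
\begin{align*}
 \E\big[g(Z^1_\rho)-g(Y_1);\Lambda'\big]
 &\le\E\big[\varphi_k^+(Z^1_\rho)-\varphi_k^+(Y_1);\Lambda'\big]\\
 &\le\E\big[\varphi(Y_2)-\varphi(Y_1)+2G_k(Y_2)+\Delta;\Lambda'\big].
\end{align*}
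We add these inequalities over $k$. By \eqref{eq:lip}, $\nu_2(\varphi)-\nu_1(\varphi)\le\Wc_H(\nu_1,\nu_2)$. Therefore
\begin{equation}\label{eq:finite}
 \sum_{i=1}^2\E\big[g(Z^i_\rho)-g(Y_i)\big]\le\Wc_H(\nu_1,\nu_2)+\E[\Delta]+2\,\E[G_J(Y)].
\end{equation}

\emph{Step 3: exhausting the barriers.} For each $O$ in a countable base of $\Xc$, consider the set of $s$ such that $\{s\}\times O$ meets $R_i$. Choose a countable subset which contains, for every such $s$, some $s'\le s$. For each chosen $s'$, pick one point of $R_i\cap(\{s'\}\times O)$. We obtain a countable set $C_i\subset R_i$ with the following property: for every $(s,y)\in R_i$ there are points $(s',y')\in C_i$ with $s'\le s$ and $y'$ arbitrarily close to $y$.

Apply \eqref{eq:finite} to finite families that increase to the disjoint union of $C_1$ and $C_2$. By \eqref{eq:H}, $G_J(Y)\le H(Y,y_j)$ for every $j\le J$. Since $(A_\rho,Y)\in R_1\cup R_2$, and $H$ is continuous and vanishes on the diagonal, $G_J(Y)\to0$ almost surely. As $0\le G_J\le g$, bounded convergence completes the proof.
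\end{proof}

\begin{Theorem}\label{thm:main}
Let $W$ be a standard linear $(\Fc_t)$-Brownian motion and let $A$ be a monotone clock. For $i=1,2$, let $X_i$ be $\Fc_0$-measurable and $B^i:=X_i+W$. Let $\tau_i$ be a barrier time for $(A,B^i)$ which is an embedding of $\nu_i$ in $B^i$.
\begin{enumerate}
\item[(i)] If $\nu_1,\nu_2$ are carried by $[-N,N]$, then, with $H(u,v):=|u-v|\,(2N-|u-v|)$,
\begin{equation}\label{eq:main}
 \E|\tau_1-\tau_2|\le\Wc_H(\nu_1,\nu_2)+\E[H(X_1,X_2)].
\end{equation}
In particular, \eqref{eq:intro} holds.
\item[(ii)] If $\nu_1,\nu_2$ have second moments, then for every $N>0$,
$$
 \E|\tau_1-\tau_2|\le2N\big(\Wc_1(\nu_1,\nu_2)+\E|X_1-X_2|\big)+\int(y^2-N^2)^+\,d(\nu_1+\nu_2).
$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $\Xc=\R$ and $\partial=\{|y|\ge N\}$, so that $g(y)=(N^2-y^2)^+$. Extend $H$ to $\R^2$ by $H(u,v):=H(\bar u,\bar v)$, where $\bar u$ is the projection of $u$ on $[-N,N]$. Then $0\le H(u,v)\le2N|u-v|$.

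We check \eqref{eq:H}, which is trivial for $u\in S$. If $u\notin S$, then until $\sigma_S$ the path stays in $[-N,N]$ and on one side of $\bar v$. There $H(\cdot,v)$ is a polynomial with second derivative $-2$. By It\^o's formula, \eqref{eq:H} holds with equality.

Put $q(y):=(y^2-N^2)^+$, so that $y^2=N^2-g(y)+q(y)$. By \eqref{eq:wald} and Proposition \ref{prop:key},
\begin{align*}
 \E|\tau_1-\tau_2|=\sum_{i=1}^2\E[\tau_i-\rho]
 &\le\sum_{i=1}^2\Big(\E\big[g(B^i_\rho)-g(B^i_{\tau_i})\big]+\nu_i(q)\Big)\\
 &\le\Wc_H(\nu_1,\nu_2)+\E[H(B^1_\rho,B^2_\rho)]+\nu_1(q)+\nu_2(q).
\end{align*}
Since $B^1_\rho-B^2_\rho=X_1-X_2$, this proves (ii). In case (i), $\nu_i(q)=0$, and uniform integrability keeps $B^i_{\cdot\wedge\tau_i}$ in $[-N,N]$. Hence $H(B^1_\rho,B^2_\rho)=H(X_1,X_2)$.
\end{proof}

For bounded marginals, the uniqueness theorem of \cite{BeJu16,BeHeTo17} now takes the following quantitative form.

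\begin{Corollary}\label{cor:left}
For $i=1,2$, let $\mu_i\preceq\nu_i$ be laws on $[-N,N]$ with $\mu_i$ atomless. Let $\tau_i$ be the left-monotone embedding of $\nu_i$ in $B^i=F_{\mu_i}^{-1}(U)+W$, and let $\pi^i_u$ be the kernel of the left-monotone coupling at $F_{\mu_i}^{-1}(u)$. Then both
$$
 \E|\tau_1-\tau_2|\qquad\mbox{and}\qquad\int_0^1\Wc_2^2(\pi^1_u,\pi^2_u)\,du
$$
are at most $2N\big(\Wc_1(\mu_1,\mu_2)+\Wc_1(\nu_1,\nu_2)\big)$.
\end{Corollary}

\begin{proof}
Put $X_i:=F_{\mu_i}^{-1}(U)$, so that $\E|X_1-X_2|=\Wc_1(\mu_1,\mu_2)$. Both quantities are at most
$$
 \E|B^1_{\tau_1}-B^2_{\tau_2}|^2=\E|X_1-X_2|^2+\E|\tau_1-\tau_2| .
$$
By Lemma \ref{lem:left} we may apply \eqref{eq:main}, and $|u-v|^2+H(u,v)=2N|u-v|$.
\end{proof}

For processes with jumps, expected hitting times again give the modulus of continuity, but the bound need not be Lipschitz.

\begin{Theorem}\label{thm:levy}
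Let $Z$ be a symmetric $(\Fc_t)$-L\'evy process on $\R/\mathbb Z$, with $\E[e^{2\pi{\rm i}k(Z_t-Z_0)}]=e^{-t\psi(k)}$ and $\sum_{k\ne0}1/\psi(k)<\infty$. Let $\tau_1,\tau_2\le\sigma_{\{0\}}$ be barrier times for $Z$ and a common monotone clock, and let $Z_{\tau_i}\sim\nu_i$. Then
$$
 \E|\tau_1-\tau_2|\le\Wc_H(\nu_1,\nu_2),\qquad
 H(u,v):=\sum_{k\neq0}\frac{1-\cos2\pi k(u-v)}{\psi(k)} .
$$
If $\psi(k)=|k|^\alpha$ with $1<\alpha\le2$, then $\E|\tau_1-\tau_2|\le C_\alpha\Wc_1(\nu_1,\nu_2)^{\alpha-1}$, and this exponent is optimal.
\end{Theorem}

\begin{proof}
The resolvent density $r_\lambda(u)=\sum_k e^{2\pi{\rm i}ku}/(\lambda+\psi(k))$ is continuous. For a symmetric L\'evy process with this property, $\E_u[e^{-\lambda\sigma_{\{v\}}}]=r_\lambda(u-v)/r_\lambda(0)$; see \cite[Chapter 3]{MaRo06}. Letting $\lambda\downarrow0$, and noting that $\lambda r_\lambda(0)\to1$, we get $\E_u[\sigma_{\{v\}}]=H(u,v)$.

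Take $\partial=\{0\}$. The strong Markov property gives equality in \eqref{eq:H}. It also gives $\E[g(Z_\rho)-g(Z_{\tau_i})]=\E[\tau_i-\rho]$, because $\tau_i\le\sigma_\partial$. The first claim is thus Proposition \ref{prop:key} with $Z^1=Z^2=Z$.

For $\psi(k)=|k|^\alpha$, the function $H(u,v)$ is comparable to ${\rm dist}(u,v)^{\alpha-1}$, and Jensen's inequality gives the upper bound. For optimality, let $Z_0$ be uniform, $\tau_1=\sigma_{\{0,u\}}$ and $\tau_2=\sigma_{\{0\}}$, where $0<u<1/2$. The reflection $x\mapsto u-x$ shows that $\nu_1=(\delta_0+\delta_u)/2$. Hence $\Wc_1(\nu_1,\nu_2)=u/2$, while $\E|\tau_1-\tau_2|=H(u,0)/2$.
\end{proof}

\section{Limits of the stability estimate}\label{sec:limits}

In this section the two embeddings always use the same Brownian motion $B$, with the same starting position. The first two lower bounds apply to all embeddings, whether or not they come from barriers.

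\begin{Proposition}\label{prop:const}
\begin{enumerate}
\item[(i)] Let $\nu_1$ be carried by $[-N,N]$ and $\nu_2$ by $\{-N,N\}$. Any two embeddings of these laws satisfy $\E|\tau_1-\tau_2|\ge\Wc_H(\nu_1,\nu_2)$, with $H$ as in Theorem \ref{thm:main}. Thus \eqref{eq:main} is an equality for such targets, and no method of embedding satisfies \eqref{eq:intro} with a constant below $2N$.
\item[(ii)] Let $p>2$ and $\int|y|^p\,d\nu_i\le1$. Barrier embeddings with a common monotone clock satisfy
$$
 \E|\tau_1-\tau_2|\le4\,\Wc_1(\nu_1,\nu_2)^{(p-2)/(p-1)},
$$
and no method of embedding has a larger exponent.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) We have $H(y,\pm N)=N^2-y^2$. So, by \eqref{eq:wald},
$$
 \Wc_H(\nu_1,\nu_2)=\int(N^2-y^2)\,d\nu_1=\E[\tau_2]-\E[\tau_1].
$$
If $B_0=0$ and $\nu_1$ is uniform on $\{\pm(N-\eps)\}$, this equals $(2N-\eps)\Wc_1(\nu_1,\nu_2)$.

(ii) Put $\eps:=\Wc_1(\nu_1,\nu_2)$. Since $(y^2-N^2)^+\le N^{2-p}|y|^p$, Theorem \ref{thm:main}(ii) gives the bound $2N\eps+2N^{2-p}$. Take $N=\eps^{-1/(p-1)}$, or let $N\to\infty$ if $\eps=0$.

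Conversely, let $B_0=0$ and $\nu_1=\delta_0$. For $M>1$, let $\nu_2$ put mass $M^{-p}/2$ at each of $\pm M$ and the rest at $0$. Then $\eps=M^{1-p}$ and $\E[\tau_2]-\E[\tau_1]=M^{2-p}=\eps^{(p-2)/(p-1)}$.
\end{proof}

These examples involve only the difference of the means of the stopping times. They leave open whether $\Wc_1$ could be replaced by a weaker distance, such as one between call prices. For the left-monotone embedding it cannot.

\begin{Proposition}\label{prop:bilip}
Let $\mu$ be uniform on $[-\frac12,\frac12]$, and let $\nu_1,\nu_2$ be centred laws on $\{-1\}\cup[\frac12,1]$. Then $\mu\preceq\nu_i$, and the left-monotone embeddings satisfy
$$
 \tfrac34\,\Wc_1(\nu_1,\nu_2)\le\E|\tau_1-\tau_2|\le2\,\Wc_1(\nu_1,\nu_2).
$$
\end{Proposition}

\begin{proof}
A convex function lies below its chord through $\pm\frac12$ on the support of $\mu$, and above it on the support of $\nu_i$. Hence $\mu\preceq\nu_i$. The upper bound is Corollary \ref{cor:left}.

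For $\mu$-almost every $x$, both couplings must have $T_d(x)=-1$ and $T_u(x)\in[\frac12,1]$. Call the two upper points $b\le b'$, and condition on $B_0=x$. The two exit times are ordered, so $|\tau_1-\tau_2|$ has conditional mean $(1+x)(b'-b)$. The exit positions can differ only if $B$ reaches $b$ before $-1$. Thus $|B_{\tau_1}-B_{\tau_2}|$ has conditional mean
$$
 \frac{1+x}{1+b}\cdot\frac{2(1+b)(b'-b)}{1+b'}\le\frac43\,(1+x)(b'-b).
$$
Integrate in $x$ and use $\Wc_1(\nu_1,\nu_2)\le\E|B_{\tau_1}-B_{\tau_2}|$.
\end{proof}

\begin{Remark}{\rm
Let $f(k):=\int(y-k)^+d(\nu_1-\nu_2)$ and $\delta:=\sup|f|$. For laws on $[-N,N]$ with equal means, $\int(f')^2=-\int f\,d(\nu_1-\nu_2)\le2\delta$. Hence $\Wc_1(\nu_1,\nu_2)=\int|f'|\le2\sqrt{N\delta}$, and Theorem \ref{thm:main} gives $\E|\tau_1-\tau_2|\le4N^{3/2}\sqrt\delta$.

The square root is optimal for the left-monotone embedding. In Proposition \ref{prop:bilip}, take $\nu_1=\frac37\delta_{-1}+\frac47\,{\rm Unif}[\frac12,1]$. Divide $[\frac12,1]$ into cells of length $h$, and obtain $\nu_2$ by moving the mass of each cell to its midpoint. Then $\Wc_1(\nu_1,\nu_2)=h/7$ and $\delta=h^2/7$, so $\E|\tau_1-\tau_2|\ge\frac14\sqrt\delta$.}
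\end{Remark}

Left-monotone transports extend to several dates \cite{NuStTa20}. The corresponding embeddings wait, after each date, for the next barrier to be hit; see \cite{BrHu21}. The Lipschitz bound does not survive this extension, even when the second barrier is fixed. This should be compared with Juillet's observation \cite{Ju16} that the coupling itself is not Lipschitz.

\begin{Proposition}\label{prop:two}
For every $n\ge2$ there are an atomless starting law and left-monotone embeddings $\tau_1,\tau_2$ of laws $\nu_1,\nu_2$ on $[-1,1]$ with the following property. If $\tau_i':=\inf\{t\ge\tau_i:B_t\in\{-1,0,1\}\}$ and $B_{\tau_i'}\sim\nu_i'$, then
$$
 \Wc_1(\nu_1',\nu_2')\le\Wc_1(\nu_1,\nu_2)\le2^{-n}
 \qquad\mbox{and}\qquad
 \E|\tau_1'-\tau_2'|\ge\tfrac17\,n\,2^{-n}.
$$
\end{Proposition}

\begin{proof}
The first inequality holds because affine interpolation at $-1,0,1$ preserves $1$-Lipschitz functions.

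Let $z_j:=(-2)^{j-n}$ for $0\le j\le n$. Let $I_0:=\emptyset$, and let $I_j$ be the open interval between $z_{j-1}$ and $z_j$. These intervals increase with $j$. Let $K_1,K_2\in\{0,\dots,n\}$ be non-decreasing functions of $U$ such that, for $1\le j\le n$,
$$
 \P[K_1=j]=2^{-j}\,{\bf 1}_{\{j\ {\rm odd}\}},\qquad
 \P[K_2=j]=2^{-j}\,{\bf 1}_{\{j\ {\rm even}\}} .
$$
Start at $B_0:=\eta(2U-1)$, where $0\le\eta<2^{-n}$, and let $\tau_i$ be the exit time from $I_{K_i}$. For $\eta>0$ the starting law is atomless and \eqref{eq:left} holds, so $\tau_i$ is the left-monotone embedding of its law.

Given $U$, the times $\tau_1',\tau_2'$ are ordered. Moreover $B_{\tau_i'}^2=|B_{\tau_i'}|$, and $B$ does not change sign between $\tau_i$ and $\tau_i'$. Therefore
$$
 \E|\tau_1'-\tau_2'|=\E\Big|\,\E\big[|B_{\tau_1}|\,\big|\,U\big]-\E\big[|B_{\tau_2}|\,\big|\,U\big]\Big| .
$$
This quantity and $\Wc_1(\nu_1,\nu_2)$ are continuous in $\eta$. It thus suffices to prove the two remaining inequalities strictly at $\eta=0$.

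Starting from $0$, the exit law of $I_j$ is $\frac23\delta_{z_{j-1}}+\frac13\delta_{z_j}$. Hence $\nu_1$ and $\nu_2$ both give mass $2^{-j}/3$ to $z_j$ for $1\le j\le n-1$. Away from the origin, they differ only by a mass $\frac13$ at $z_0$ and a mass $2^{-n}/3$ at $z_n$. So $\Wc_1(\nu_1,\nu_2)\le\frac23\,2^{-n}$.

The mean modulus of the exit point of $I_j$ is $\lambda_j=\frac23\,2^{j-n}$ for $j\ge1$, and $\lambda_0=0$. Thus $\lambda_j-\lambda_{j-1}\ge2^{j-n}/3$. Also
$$
 \big|\P[K_1\ge j]-\P[K_2\ge j]\big|=\Big|\sum_{k=j}^n(-\tfrac12)^k\Big|\ge2^{-j-1}.
$$
Consequently
\[
 \E|\tau_1'-\tau_2'|=\E|\lambda_{K_1}-\lambda_{K_2}|
 \ge\sum_{j=1}^n\frac{2^{j-n}}{3}\,2^{-j-1}=\frac{n\,2^{-n}}{6}.\qedhere
\]
\end{proof}

We end by showing that neither the monotonicity of the clock nor the restriction to dimension one can be dropped. In both examples a hitting time imitates an external randomization. That weak limits of hitting times may be randomized is classical; see \cite{BaChJa86}.

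\begin{Theorem}\label{thm:none}
Let $B$ be a Brownian motion in $\R^d$ started at $0$, and let $p\in(0,1)$. There are laws $\nu_h$ on the closed unit ball, $0<h<1$, which converge in $\Wc_1$ as $h\to0$, and embeddings $\tau_h$ of $\nu_h$, such that
\begin{equation}\label{eq:none}
 \liminf_{h'\to0}\;d\,\E|\tau_h-\tau_{h'}|\ge2p(1-p)-2h^2,
\end{equation}
and such that the following holds.
\begin{enumerate}
\item[(i)] If $d=1$, then $\tau_h$ is the hitting time of a closed barrier for Rost's clock $A_t=-t$, and $\TV(\nu_h,\nu_{h'})=p$ for $h\ne h'$.
\item[(ii)] If $d\ge2$, then $\tau_h$ is the only embedding of $\nu_h$.
\end{enumerate}
Hence neither Rost's embedding on the line, nor any method of embedding in dimension $d\ge2$, is uniformly continuous from $\Wc_1$ to $L^1$ for targets on the unit ball. For $d=1$, the constant $2$ in Proposition \ref{prop:tv} is optimal.
\end{Theorem}

\begin{proof}
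Let $\sigma$ be the exit time from the open unit ball. In each case we construct an event $E_h$ of probability $p$ such that $\tau_h<\sigma$ and $|B_{\tau_h}|\le h$ on $E_h$, while $\tau_h=\sigma$ on $E_h^c$.

For $d=1$, choose $\kappa$ with $\P[\sigma\le\kappa]=p$, and use the barrier
$$
 \big(\R\times\{|y|\ge1\}\big)\cup\big([-\kappa h^2,\infty)\times\{-h,h\}\big).
$$
Then $E_h$ is the event that $|B|$ reaches $h$ by time $\kappa h^2$, and it has probability $p$ by scaling. By symmetry, $\nu_h$ puts mass $p/2$ at each of $\pm h$ and mass $(1-p)/2$ at each of $\pm1$. This gives (i).

For $d\ge2$, the minimal distance of $B$ to the point $\frac h2e_1$ before time $\sigma$ has an atomless law on $(0,h/2)$. Indeed, points are polar, and $B$ enters an open ball immediately from its boundary. So there is a closed ball $Q_h$, centred at $\frac h2e_1$ and of radius less than $h/2$, which is hit before $\sigma$ with probability $p$. Let $E_h$ be this event, and let $\tau_h$ be the hitting time of $Q_h\cup\{|y|=1\}$. Any embedding $\tau$ of $\nu_h$ stops in this set, so $\tau\ge\tau_h$. By \eqref{eq:wald}, $\E[\tau]=\E[\tau_h]$. This gives (ii).

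Fix $\eps>0$. In both cases, $E_h$ differs from an event determined by $(B_t)_{t\le\eps}$ by a set whose probability tends to $0$ with $h$. For $d=1$ this is clear. For $d\ge2$ it holds because $B$ stays at a positive distance from the origin during $[\eps,\sigma]$. By Blumenthal's zero-one law, every weak $L^2$ limit point of ${\bf 1}_{E_h}$ is therefore constant. Hence ${\bf 1}_{E_h}\to p$ weakly in $L^2$.

It follows that $\nu_h$ converges weakly, and thus in $\Wc_1$, to $p\,\delta_0+(1-p)\,{\rm Law}(B_\sigma)$. It also follows that $\P[E_h^c\cap E_{h'}^c]\to(1-p)^2$ as $h'\to0$. For $h'<h$, \eqref{eq:wald} gives
$$
 d\,\E[\tau_h]\ge1-p,\qquad d\,\E[\tau_{h'}]\ge1-p,\qquad
 d\,\E[\tau_h\wedge\tau_{h'}]\le\P[E_h^c\cap E_{h'}^c]+h^2 .
$$
These inequalities imply \eqref{eq:none}. The statement about the constant $2$ follows from (i) by letting $h\to0$ and then $p\to0$.
\end{proof}

\end{document}
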